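# Entropy Governs the Harm from Better Teachers in Weak-to-Strong Generalization: Sharp Bounds and Label-Free Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak-to-strong generalization (W2SG), a strong student learns from the outputs of a weak teacher. Xue, Li and Mirzasoleiman showed that the student's prediction gap is controlled by an operator $P_s(I-P_w)$ built from the two representations. Enlarging the teacher's representation improves their label-free bound, yet the gap itself can grow. We ask how much it can grow *in total* along a sequence of such upgrades, and we call this total *backsliding*.

The answer is a Shannon entropy. Fix any task and any nested sequence of teachers, and let $p$ record the fractions of the first teacher's error removed by the successive upgrades. In units of that error, the largest backsliding over all students is $H(p)/2\pi$, up to a universal additive constant. The lower bound holds for students that represent the task perfectly and never do worse than their teacher. We also find the dependence on the student's dimension and extend the upper bound to ridge teachers.

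It follows that the largest number of upgrades that each cost the student $\varepsilon$ is asymptotic to $\log(1/\varepsilon)/(2\pi\varepsilon)$. Lowering the teacher's ridge by a factor $\kappa$ causes worst-case backsliding $(1/2\pi+o(1))\log\log\kappa$. Finally, we give a label-free metric for the backsliding of a given student.

## 1. Introduction

A strong model trained on a weak model's labels can outperform it (Burns et al., 2023). In practice the weak supervisor also changes over time. It gains features, receives more data, or is regularized less. One would like each improvement to help the student.

Xue et al. (2025) provide a language for this problem. They attach a scaled projection to each representation, $P_w$ for the teacher and $P_s$ for the student. For a normalized label vector $u$, the squared distance between the weakly supervised student and the same student trained on true labels is asymptotically

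$$\|P_s(I-P_w)u\|^2 .$$

Their experiments fix the student and vary the teacher, and norms of $P_s(I-P_w)$ rank the teachers well. They suggest that a teacher covering more space may give a smaller gap.

An individual upgrade can have the opposite effect. Two errors of the teacher may partly cancel after passing through $P_s$, so that repairing one exposes the other. This leads to our question:

> *If the teacher improves at every step, how much ground can the student lose altogether?*

The trivial bound grows linearly with the number of upgrades. The teacher has only a finite amount of error to repair, so one might instead expect a constant. The correct answer is the **entropy of the teacher's improvements, divided by $2\pi$** (Theorem 3.4). The lower bound holds for every nested sequence of teachers and every task. Thus the teacher's error curve alone determines the worst case over students, up to an additive constant.

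We then apply this law to teachers that improve by a power law or in equal steps (Section 4), and derive bounds that need no true labels (Section 5). One consequence concerns nested sequences that start from the null teacher. A student can beat one of these teachers on some task exactly when an upgrade can hurt it on some task.

## 2. Related Work

Theories of W2SG explain the student's gain through misfit (Charikar et al., 2024), principal representations (Xue et al., 2025), variance reduction (Dong et al., 2025), and regularization in random feature models (Medvedev et al., 2025; Wu et al., 2026).

It is known that a better teacher can give a worse student. This appears as the capacity gap in distillation (Cho and Hariharan, 2019; Busbridge et al., 2025) and as self-defeating improvement in model pipelines (Wu et al., 2021). Closest to our setting, Li and Cai (2026) characterize the student risks compatible with a given Gram matrix of teacher errors. They also show that weighting teachers by their raw errors can be arbitrarily suboptimal. Our first reduction is similar in spirit to their characterization. We then solve an extremal problem that these works do not consider: the accumulated harm along an ordered sequence. Multiple descent (Chen et al., 2021) also produces oscillating risk curves, but it concerns finite samples. Backsliding persists with infinite data.

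Our analysis is related to triangular truncation of matrices. Its norm grows logarithmically with the dimension (Kwapień and Pełczyński, 1970), with leading constant $1/\pi$ (Angelos et al., 1992; Mathias, 1993). The spectral formula in Lemma A.2 belongs to the classical theory of operators with rank-one imaginary part (Gohberg and Krein, 1970). The matrices in Lemma A.1 are discrete forms of the kernels $\varphi(\max\{x,y\})$ of Aleksandrov et al. (2002), who showed that sign changes can destroy trace-class membership. These results make logarithmic growth plausible for equal steps. We prove a two-sided formula for arbitrary step sizes and student dimension, with a sharp leading constant and a bounded remainder.

## 3. Backsliding from a Representation Perspective

We describe the model, define a sequence of improving teachers, and state the main result.

### 3.1. Preliminaries

**Notation.** All spaces are finite-dimensional and logarithms are natural. We write $a_+=\max(a,0)$, and $A\preceq B$ if $B-A$ is positive semidefinite. The operator and trace norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$. Projections are orthogonal.

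**Models.** A *task* is a vector $u$ in a real inner product space. Ridge regression with kernel operator $K\succeq0$ and penalty $\beta>0$ maps $u$ to $Pu$, where

$$P=K(K+\beta I)^{-1}.$$

We allow every symmetric $P$ with $0\preceq P\preceq I$. This includes projections, which describe unregularized regression. A teacher $P_w$ outputs $P_wu$, and its student outputs $P_sP_wu$. The *strong ceiling*, which is the student trained on true labels, outputs $P_su$.

**Evaluation.** The quantity $\|P_s(I-P_w)u\|^2$ has two interpretations.

1. For heads trained on the population, take $u$ to be the target in $L^2$. The quantity is then exactly the mean squared difference between the student and its ceiling, called PredGap. If $P_su=u$, the ceiling is perfect and PredGap is the student's test error.
2. For finite samples, take $u=\hat y/\sqrt{\hat n}$, where $\hat y$ holds the true labels of the student's $\hat n$ inputs. Let $K$ be the normalized principal kernel and $\beta$ the effective ridge of Xue et al. (2025). Suppose both representations are decomposable in their sense, and each explicit penalty is $O(1)$ and at least the corresponding decomposability parameter $\delta$. Their Theorem 3.8 says that, with high probability, the quantity equals PredGap up to $o(1)$.

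Our inequalities hold exactly in the first interpretation. In the second, they transfer with an additional $o(1)$ for any fixed number of teachers. Appendix C realizes our lower bounds with Gaussian data.

### 3.2. Setting: a chain of improving teachers

**Definition 3.1 (Chains and backsliding).** A *chain* is a sequence of teachers

$$0\preceq P_0\preceq P_1\preceq\dots\preceq P_k\preceq I.$$

It is *nested* if every $P_t$ is a projection. For a student $P_s$ and a task $u$, set

$$G_t=\|P_s(I-P_t)u\|^2,\qquad \mathrm{Back}=\sum_{t=1}^k(G_t-G_{t-1})_+ .$$

Since $P=I-(I+K/\beta)^{-1}$, appending features or lowering the ridge produces a chain. Appending features without regularization produces a nested chain. Along any chain, the label-free metric $\|P_s(I-P_t)P_s\|_{\rm op}$ of Xue et al. is nonincreasing. It therefore never flags an upgrade as harmful.

**Example 3.2.** Let $x_1,x_2,x_3$ be independent standard Gaussians and let $y=3x_1+x_2+2x_3$. The student has features $(x_1+x_2,\ x_1+x_3)$, so its ceiling is perfect. Upgrade the teacher's features from $x_1$ to $(x_1,x_2)$. The teacher's error falls from $5$ to $4$, while the student's error rises from $2$ to $8/3$.

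**Definition 3.3 (Improvement profile).** Let $L_t=\langle u,(I-P_t)u\rangle$ and $L_{k+1}=0$. Assume $L_0>0$, since otherwise every $G_t$ is zero. The *improvement profile* is the probability vector

$$p_i=\frac{L_{i-1}-L_i}{L_0},\qquad 1\le i\le k+1 .$$

For $d\ge1$, its *truncated entropy* is

$$H_d(p)=\sum_{i:\,p_i>0}p_i\log\min\{d,1/p_i\}.$$

The Shannon entropy is $H(p)=H_\infty(p)$.

The number $L_t$ is the optimal value of teacher $t$'s ridge objective. In a nested chain it is the teacher's squared error. The last weight $p_{k+1}$ is the fraction that is never repaired.

### 3.3. Entropy determines backsliding

**Intuition.** An upgrade changes the gap through the interaction between the error it removes and the error that remains. These interactions form a triangular matrix. Small upgrades allow interactions at many scales, and a student can be exposed to all of those scales at once. An upgrade of size $p_i$ takes part in about $\log(1/p_i)$ scales, while a student of dimension $d$ can use about $\log d$ of them.

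**Formalization.** Let $M=P_s(I-P_0)P_s$ be the operator of Xue et al. for the weakest teacher. Let $\mathcal S(\mu,d)$ be the set of students with

$$\|M\|_{\rm op}\le\mu,\qquad \operatorname{tr}M\le\mu d .$$

For a given student with $M\ne0$, one may take $\mu=\|M\|_{\rm op}$ and $d=\operatorname{tr}M/\|M\|_{\rm op}$, the intrinsic dimension of $M$.

**Theorem 3.4 (Main result).** *Fix a task, a chain, $0<\mu\le1$ and $d\ge1$.*

*(a) Every student in $\mathcal S(\mu,d)$ satisfies*

$$\mathrm{Back}\le\mu L_0\left(\frac{H_d(p)}{2\pi}+1\right).$$

*(b) Suppose the chain is nested and $d$ is an integer. There is a projection $\Pi$ of rank at most $d$, with $\Pi u=u$, such that the student $P_s=\sqrt\mu\,\Pi\in\mathcal S(\mu,d)$ satisfies*

$$\mathrm{Back}\ge\mu L_0\left(\frac{H_d(p)}{2\pi}-2\right).$$

Taking $\mu=1$ and $d$ large gives, for every nested chain and every task,

$$\frac{H(p)}{2\pi}-2\ \le\ \max_{P_s}\frac{\mathrm{Back}}{L_0}\ \le\ \frac{H(p)}{2\pi}+1 .$$

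**The harm does not come from a lack of capacity.** For $\mu=1$, the student in (b) has a perfect ceiling, and its error satisfies $G_t\le L_t$ for every teacher. Its error curve stays below a decreasing curve, yet its total ascent can be arbitrarily large.

**The harm accumulates slowly.** We always have $H_d(p)\le\log\min\{d,k+1\}$. A chain of 150 teachers therefore has $\mathrm{Back}<1.8\,\mu L_0$.

The proof is in Appendix A. For (a), we reduce to a weighted sign matrix whose eigenvalues can be counted exactly. For (b), we choose the intended harmful upgrades at random and estimate a determinant by a product of random $2\times2$ matrices.

## 4. A Case Study on Teacher Scaling

Theorem 3.4 converts a teacher's scaling curve into a statement about all of its students. Proofs for this section are in Appendices B.1 and B.2.

### 4.1. Teachers that follow a power law

**Corollary 4.1.** *If $L_t\le L_0(t+1)^{-\alpha}$ for all $t\le k$, where $\alpha>0$, then*

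$$\mathrm{Back}\le\|M\|_{\rm op}L_0\left(\frac{1+1/\alpha+\log(1+1/\alpha)}{2\pi}+1\right).$$

*For nested chains with $L_t=L_0(t+1)^{-\alpha}$,*

$$\liminf_{k\to\infty}\ \max_{P_s}\frac{\mathrm{Back}}{L_0}\ \ge\ \frac{1/\alpha-\log2}{2\pi}-2 .$$

A power law thus bounds backsliding independently of the number of upgrades. For small exponents, the worst case is asymptotic to $L_0/(2\pi\alpha)$. In contrast, the curve $L_t=L_0/\log(t+e)$ has entropy of order $\log\log k$, so it admits no uniform bound.

### 4.2. Teachers that improve in equal steps

Let $P_t$ project onto the first $t$ coordinates of $\mathbb R^N$, for $0\le t<N$, and let $u=(1,\dots,1)/\sqrt N$. Each upgrade lowers the teacher's error by $1/N$.

**Theorem 4.2.** *For this chain and task:*

*(a) For every even $N$, some student has $\mathrm{Back}\ge\frac1{2\pi}\log(1+2N/3)$.*

*(b) As $N\to\infty$, there are projection students with perfect ceilings for which $(\frac12-o(1))N$ upgrades each satisfy*

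$$G_t-G_{t-1}=(1+o(1))\frac{\log N}{\pi N}.$$

About half of the upgrades can therefore cost the student $(\log N)/\pi$ times what they gain for the teacher. This determines how often harm of a given size can occur.

**Corollary 4.3.** *Let $\nu(\varepsilon)$ be the largest number of upgrades with $G_t-G_{t-1}\ge\varepsilon$, over all chains, students and tasks with $\|u\|\le1$. As $\varepsilon\to0$,*

$$\nu(\varepsilon)=(1+o(1))\frac{\log(1/\varepsilon)}{2\pi\varepsilon}.$$

## 5. Predicting Backsliding Without Labels

We give two bounds. The first uses the teachers' outputs, and the second uses only the representations. Proofs are in Appendices B.3 and B.4.

### 5.1. A bound from the teachers' outputs

Let $\Lambda=\sum_{t=1}^k\|P_tu-P_{t-1}u\|$ be the length of the path traced by the teachers' predictions.

**Theorem 5.1.** *For every chain, every student and every task with $\|u\|\le1$,*

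$$\mathrm{Back}\le\frac1{2\pi}\log(1+\Lambda^2)+3 .$$

This bound does not deteriorate when a smooth path is sampled more finely. It settles the case of a fixed representation with decreasing regularization.

**Corollary 5.2.** *Consider chains $P_t=K(K+\beta_tI)^{-1}$ with $\beta_0\ge\dots\ge\beta_k\ge\beta_0/\kappa>0$. The supremum of $\mathrm{Back}$ over these chains, all students and all $\|u\|\le1$ is*

$$\left(\frac1{2\pi}+o(1)\right)\log\log\kappa\qquad(\kappa\to\infty).$$

In the high-dimensional examples of Xue et al., the teacher's effective ridge contains a term inversely proportional to its sample size. Giving that teacher more labeled data is thus also an upgrade of this kind.

### 5.2. A label-free metric for a given student

Now fix the student and a nested chain, and vary the task. Define

$$\Gamma=\Big\|\sum_{t=1}^k(P_t-P_{t-1})\,P_s^2\,(I-P_t)\Big\|_{\rm op}.$$

Each term measures how the student couples what the teacher has just learned with what it still misses.

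**Theorem 5.3.** *For a nested chain and $\mu=\|M\|_{\rm op}$,*

$$\frac\Gamma2-\mu\ \le\ \max_{\|u\|=1}\mathrm{Back}\ \le\ \min\{2\Gamma,\ \Gamma+\mu\}.$$

*The maximum is zero if and only if $\Gamma=0$.*

The same coupling is what allows the student to correct the teacher.

**Corollary 5.4.** *For a nested chain with $P_0=0$, the following are equivalent:*

1. *The student beats some teacher on some task: $\|u-P_sP_tu\|<\|u-P_tu\|$ for some $t$ and $u$.*
2. *Some task has $\mathrm{Back}>0$.*
3. *$\Gamma>0$.*

## 6. Conclusion

For nested teachers, the worst accumulated harm from upgrades is the entropy of the teacher's improvements divided by $2\pi$, up to a universal additive constant. The same upper bound holds for ridge teachers. This law gives sharp asymptotics for the number of harmful upgrades and for regularization paths.

The results concern squared loss and linear heads on fixed representations. The extremal students depend on the chain and the task, so how closely pretrained models approach the bound remains an empirical question.

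## Impact Statement

This work is theoretical. It shows that improving a supervisor does not remove the need to re-evaluate the supervised model, and it bounds the harm from such improvements in a simple setting.

## A. Main Analysis

### A.1. Notation

Put $N=k+1$ and append $P_N=I$. Then $G_N=0$, so the extra step does not change $\mathrm{Back}$. Write

$$R_t=I-P_t,\qquad r_t=R_tu,\qquad \Delta_i=P_i-P_{i-1}.$$

Thus $\Delta_i\succeq0$, $\sum_i\Delta_i=R_0$ and $\langle u,\Delta_iu\rangle=L_0p_i$.

If $p_i=0$, then $\Delta_iu=0$ and step $i$ leaves the gap unchanged. In this appendix we omit such indices, renumber the rest, and still call their number $N$. Define

$$v_i=\sqrt{p_i},\qquad V_{ij}=\operatorname{sgn}(j-i)\sqrt{p_ip_j}.$$

For $b\in\{0,1\}^N$, let $B=\operatorname{diag}(b)$ and $q=\sum_ib_ip_i$. Define the symmetric matrices

$$F_b=-\tfrac12(Bvv^\top+vv^\top B),\qquad X_b=\tfrac12(VB-BV).$$

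We have $\|v\|=1$ and $\|Bv\|^2=\langle v,Bv\rangle=q$. Hence the only possibly nonzero eigenvalues of $F_b$ are $(-q\pm\sqrt q)/2$. For $0\preceq A\preceq I$, it follows that

$$-\frac{q+\sqrt q}{2}\le\operatorname{tr}(AF_b)\le\frac18. \tag{1}$$

### A.2. Lemmas

**Lemma A.1 (Reduction).** *Let $Z$ have columns $z_i=\Delta_iu/\sqrt{L_0p_i}$, and let $A=Z^\top P_s^2Z$. Then $A\succeq0$, $\|A\|_{\rm op}\le\|M\|_{\rm op}$, $\operatorname{tr}A\le\operatorname{tr}M$, and*

$$\mathrm{Back}=L_0\max_{b\in\{0,1\}^N}\operatorname{tr}\big(A(F_b+X_b)\big).$$

*For a nested chain, $Z^\top Z=I$.*

*Proof.* Cauchy–Schwarz gives $\langle x,\Delta_iu\rangle^2\le\langle x,\Delta_ix\rangle L_0p_i$ for all $x$. Therefore $z_iz_i^\top\preceq\Delta_i$ and $ZZ^\top\preceq R_0$. The nonzero eigenvalues of $A$ are those of $P_sZZ^\top P_s\preceq M$, which proves both bounds. In a nested chain the $\Delta_i$ are mutually orthogonal projections, so the $z_i$ are orthonormal.

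Since $r_t=\sqrt{L_0}\sum_{i>t}v_iz_i$, we have $G_t=L_0\sum_{i,j>t}A_{ij}v_iv_j$. Consequently,

$$\sum_tb_t(G_t-G_{t-1})=-L_0\sum_{i,j}b_{\min(i,j)}A_{ij}v_iv_j .$$

Substitute

$$b_{\min(i,j)}=\tfrac12(b_i+b_j)+\tfrac12\operatorname{sgn}(j-i)(b_i-b_j)$$

and maximize over $b$. ∎

**Lemma A.2 (Spectrum of $V$).** *The nonzero singular values of $V$ are numbers $\omega_1>\omega_2>\cdots$, each repeated twice. They satisfy $\omega_j\le 2/((2j-1)\pi)$. For $0<\eta\le1$,*

$$\sum_j(\omega_j-\eta)_+\le\frac{H_{1/\eta}(p)}{\pi}+\frac12+\frac1\pi. \tag{2}$$

*Proof.* Consider the matrix $[\operatorname{sgn}(j-i)]$ of order $m\ge2$. Subtract its second row from its first, and then its second column from its first. Expanding along the first row and column shows that its determinant equals that of order $m-2$. The determinant is thus $1$ for even orders and $0$ for odd orders.

The expansion in principal minors now gives

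$$\det(I+zV)=\tfrac12\Big(\prod_i(1+zp_i)+\prod_i(1-zp_i)\Big).$$

At $z=\sqrt{-1}/\tau$ with $\tau>0$, this is a positive multiple of $\cos\theta(\tau)$, where

$$\theta(\tau)=\sum_i\arctan(p_i/\tau).$$

The matrix $V$ is skew-symmetric and $\theta'<0$. Its nonzero eigenvalues are therefore simple and equal to $\pm\sqrt{-1}\,\omega_j$, where $\theta(\omega_j)=(j-\frac12)\pi$. The bound on $\omega_j$ follows from $\theta(\tau)\le1/\tau$.

The number of $j$ with $\omega_j>\tau$ is at most $\theta(\tau)/\pi+1/2$, and it is zero for $\tau\ge2/\pi$. Integrating over $\tau\ge\eta$ gives

$$\sum_j(\omega_j-\eta)_+\le\frac1\pi\int_\eta^1\theta(\tau)\,d\tau+\frac1\pi .$$

Bound $\arctan(p_i/\tau)$ by $\pi/2$ for $\tau\le p_i$, and by $p_i/\tau$ otherwise. The integral is then at most $H_{1/\eta}(p)+\pi/2$. ∎

Let $Y$ be the submatrix of $V$ with rows $\{i:b_i=1\}$ and columns $\{j:b_j=0\}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, padded with zeros. After permuting coordinates,

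$$X_b=-\frac12\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$

The nonzero eigenvalues of $X_b$ are thus the nonzero numbers $\pm\sigma_j/2$. The Frobenius norm of $Y$ gives

$$\sigma_1\le\sqrt{q(1-q)}\le\tfrac12. \tag{3}$$

**Lemma A.3 (Random determinant).** *Let $D(\tau)=\prod_j(1+\sigma_j^2/\tau^2)$. If $b$ is uniform on $\{0,1\}^N$, then for every $\tau>0$,*

$$\mathbb E\log D(\tau)\ge\frac12\sum_i\log\Big(1+\frac{2p_i}{\tau}\Big)-\log\Big(2+\frac4\tau\Big).$$

*Proof.* Put $a_i=2p_i/\tau$. Call an index set *alternating* if the values $b_i$ alternate when its elements are listed in increasing order. Give a set the weight $\prod a_i$, taken over its elements. Let $S_e$ and $S_o$ be the total weights of the nonempty alternating sets of even and odd size.

*Step 1: expanding the determinant.* By Cauchy–Binet, $D(\tau)$ is the sum of the squares of all minors of $Y/\tau$, including the empty minor. Consider a minor of order $m\ge1$, and factor out the numbers $\sqrt{p_i}$.

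If the union of its row and column indices is not alternating, the remaining sign matrix has two equal rows or two equal columns. The minor then vanishes.

Otherwise, up to sign and transposition, the sign matrix has $1$ on and above the diagonal and $-1$ below it. Adding the first row to the others shows that its determinant is $2^{m-1}$. The squared minor is then one quarter of the weight of its index set. Hence

$$D(\tau)=1+S_e/4 .$$

*Step 2: passing to a matrix product.* Let

$$T_i=\begin{pmatrix}1&a_ib_i\\a_i(1-b_i)&1\end{pmatrix},\qquad \binom{x_i}{y_i}=T_i\cdots T_1\binom11 .$$

Expand the product in the matrices $T_i-I$. Only alternating sets contribute, and each nonempty one contributes its weight to exactly one entry. Thus $x_N+y_N=2+S_e+S_o$.

Deleting the largest element of an odd alternating set leaves an even one, possibly empty. Since $\sum_ia_i=2/\tau$, this gives $S_o\le(2/\tau)(1+S_e)$. Therefore

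$$2\sqrt{x_Ny_N}\le x_N+y_N\le4(1+2/\tau)D(\tau). \tag{4}$$

*Step 3: growth of the product.* Condition on $b_1,\dots,b_{i-1}$, and let $\rho=y_{i-1}/x_{i-1}>0$. Step $i$ multiplies $x_{i-1}y_{i-1}$ by $1+a_i\rho$ or by $1+a_i/\rho$, with equal probability. Moreover,

$$(1+a_i\rho)(1+a_i/\rho)\ge(1+a_i)^2 .$$

Hence $\mathbb E\log(x_Ny_N)\ge\sum_i\log(1+a_i)$. Taking expected logarithms in (4) completes the proof. ∎

**Lemma A.4.** *For uniform $b$ and every integer $d\ge1$,*

$$\pi\,\mathbb E\sum_{j\le d}\sigma_j\ge H_d(p)-\tfrac92 .$$

*Proof.* Singular values do not increase on passing to a submatrix. By Lemma A.2, $\sigma_j\le2/((j-1)\pi)$ for $j\ge2$. Thus $d\sum_{j>d}\sigma_j^2\le8/\pi^2$.

For $j\le d$, use $\int_0^\infty\log(1+\sigma^2/\tau^2)\,d\tau=\pi\sigma$. For $j>d$, use $\log(1+x)\le x$. Together these give

$$\int_{1/d}^1\log D(\tau)\,d\tau\le\pi\sum_{j\le d}\sigma_j+\frac8{\pi^2}.$$

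In the other direction, $\frac12\log(1+2x)\ge\max\{0,x-x^2\}$ for $x\ge0$. Therefore

$$\int_{1/d}^1\frac12\log\Big(1+\frac{2p_i}\tau\Big)d\tau\ \ge\int_{\max(p_i,1/d)}^1\Big(\frac{p_i}\tau-\frac{p_i^2}{\tau^2}\Big)d\tau\ \ge\ p_i\log\min\{d,1/p_i\}-p_i .$$

Also, $\int_0^1\log(2+4/\tau)\,d\tau=\log(27/2)$. Integrating Lemma A.3 yields

$$\mathbb E\int_{1/d}^1\log D(\tau)\,d\tau\ge H_d(p)-1-\log(27/2).$$

Finally, $1+\log(27/2)+8/\pi^2<9/2$. ∎

### A.3. Proof of Theorem 3.4(a)

By Lemma A.1 and scaling, it suffices to bound $\operatorname{tr}(A(F_b+X_b))$ when $0\preceq A\preceq I$ and $\operatorname{tr}A\le d$.

Let $C=2(BA-AB)$, so that $\operatorname{tr}(AX_b)=\frac14\operatorname{tr}(CV)$. The matrix $C$ is the commutator of the orthogonal matrix $2B-I$ with $A$, so $\|C\|_1\le2d$. It is also the commutator of $2B-I$ with $A-I/2$, so $\|C\|_{\rm op}\le1$.

Split $V$ into two matrices by truncating its singular values at $\eta$. The first has operator norm at most $\eta$, and the second has trace norm $2\sum_j(\omega_j-\eta)_+$. By duality of these norms,

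$$\operatorname{tr}(AX_b)\le\frac{d\eta}2+\frac12\sum_j(\omega_j-\eta)_+ .$$

Take $\eta=1/(2d)$. Using (1), (2) and $H_{2d}(p)\le H_d(p)+\log2$, we obtain

$$\operatorname{tr}\big(A(F_b+X_b)\big)\le\frac{H_d(p)}{2\pi}+\frac58+\frac{1+\log2}{2\pi}<\frac{H_d(p)}{2\pi}+1 .\qquad∎$$

### A.4. Proof of Theorem 3.4(b)

If $\Pi$ is a projection of rank at most $d$, then $\sqrt\mu\,\Pi\in\mathcal S(\mu,d)$. Backsliding scales by $\mu$, so assume $\mu=1$.

Given $b$, let $U$ project onto eigenvectors for the $d-1$ largest positive eigenvalues of $X_b$, or for all of them if there are fewer. Let $\Pi$ project onto the span of $u$ and the range of $ZU$. Then $\Pi u=u$ and $\operatorname{rank}\Pi\le d$.

Since $Z^\top Z=I$, we can write $\Pi=ZUZ^\top+ee^\top$ with $\|e\|\le1$. Hence

$$A=Z^\top\Pi Z=U+ww^\top,\qquad \|w\|\le1,\qquad 0\preceq A\preceq I .$$

By (3),

$$\operatorname{tr}(AX_b)\ge\frac12\sum_{j\le d-1}\sigma_j-\frac{\sigma_1}2\ge\frac12\sum_{j\le d}\sigma_j-\frac12 .$$

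Now let $b$ be uniform, so that $\mathbb Eq=1/2$ and $\mathbb E\sqrt q\le1/\sqrt2$. Lemmas A.1 and A.4, together with (1), show that the resulting random student satisfies

$$\frac{\mathbb E\,\mathrm{Back}}{L_0}\ge\frac{H_d(p)-9/2}{2\pi}-\frac12-\frac14-\frac1{2\sqrt2}>\frac{H_d(p)}{2\pi}-2 .$$

Some choice of $b$ attains at least this average. ∎

## B. Additional Analysis

### B.1. Proof of Corollary 4.1

Let $T$ have law $p$, and let $\xi$ satisfy $\Pr(\xi\ge x)=x^{-\alpha}$ for $x\ge1$. Since $\Pr(T\ge i)=L_{i-1}/L_0\le i^{-\alpha}$, the variable $T$ is stochastically smaller than $\xi$. Hence $\mathbb E\log T\le\mathbb E\log\xi=1/\alpha$.

Gibbs' inequality, with the comparison law $i^{-1-\alpha}/\zeta(1+\alpha)$, gives

$$H(p)\le(1+\alpha)\,\mathbb E\log T+\log\zeta(1+\alpha)\le1+\frac1\alpha+\log\Big(1+\frac1\alpha\Big).$$

Theorem 3.4(a) proves the upper bound.

In the equality case, $p_i=i^{-\alpha}-(i+1)^{-\alpha}$ for $i\le k$. These weights decrease, so $p_i\le1/i$. As $k\to\infty$,

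$$H(p)\ge\sum_{i\le k}p_i\log i\ \longrightarrow\ \mathbb E\log\lfloor\xi\rfloor\ge\frac1\alpha-\log2 .$$

Apply Theorem 3.4(b). ∎

### B.2. Proofs of Theorem 4.2 and Corollary 4.3

**Part (a).** Let $Q=\sum_{t=0}^{N-1}(-1)^{t+1}r_tr_t^\top$. The changes of the gap over the odd steps sum to $\operatorname{tr}(P_s^2Q)$. Choose $P_s$ to project onto the positive eigenspace of $Q$.

The coordinates of $x$ in the basis $(\sqrt N\,r_t)_{t<N}$ are $x_{t+1}-x_t$, with $x_0=0$. Hence $(NQ)^{-1}$ has quadratic form

$$\sum_{t=0}^{N-1}(-1)^{t+1}(x_{t+1}-x_t)^2 .$$

After changing signs of coordinates, its matrix is tridiagonal, with off-diagonal entries $1$ and diagonal $(0,\dots,0,1)$. The vectors $(\sin j\phi)_{j\le N}$ are eigenvectors, with eigenvalues $2\cos\phi$, for

$$\phi=\frac{(2l-1)\pi}{2N+1},\qquad 1\le l\le N .$$

The positive eigenvalues can be written as $2\sin\frac{(4j-1)\pi}{4N+2}$ for $1\le j\le N/2$. Therefore

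$$\mathrm{Back}\ge\frac1{2N}\sum_{j=1}^{N/2}\csc\frac{(4j-1)\pi}{4N+2}\ge\frac2\pi\sum_{j=1}^{N/2}\frac1{4j-1}\ge\frac1{2\pi}\log\Big(1+\frac{2N}3\Big).$$

**Part (b).** Put $\ell=(\log N)/\pi$. Take $\Pi$ from Theorem 3.4(b) with $\mu=1$ and $d=N$, so that $\mathrm{Back}\ge\ell/2-2$. Let $J_{ij}=\operatorname{sgn}(j-i)\Pi_{ij}$.

We first bound $J$. For a complex unit vector $z$, let $V'_{ij}=\bar z_i\operatorname{sgn}(j-i)z_j$. Since $V'$ has zero diagonal,

$$z^*Jz=\operatorname{tr}\big((\Pi-I/2)V'\big).$$

The matrix $V'$ is unitarily equivalent to the matrix $V$ with weights $|z_i|^2$. Letting $\eta\to0$ in (2) gives $|z^*Jz|\le\frac12\|V'\|_1\le\ell+1$. As $J$ is skew-symmetric, $\|J\|_{\rm op}\le\ell+1$.

For $1\le t\le N$, set $g_t=N(G_t-G_{t-1})$. Since $\Pi\mathbf 1=\mathbf 1$,

$$g_t=-\Pi_{tt}-2\sum_{j>t}\Pi_{tj}=-1-(J\mathbf 1)_t .$$

Write $\operatorname{av}$ for the average over $t$. Then

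$$\operatorname{av}g_t^2\le(\ell+2)^2,\qquad \operatorname{av}g_t=-1,\qquad \operatorname{av}|g_t|=2\,\mathrm{Back}+1\ge\ell-3 .$$

It follows that $\operatorname{av}(|g_t|-\ell)^2\le10\ell+4$. Thus $g/\ell$ is within $o(1)$, in mean square, of a vector of signs. The average of those signs tends to zero, because $\operatorname{av}g_t/\ell\to0$. Hence $g_t=(1+o(1))\ell$ for $(\frac12-o(1))N$ indices. ∎

**Proof of Corollary 4.3.** Suppose $m$ upgrades each raise the gap by at least $\varepsilon$. Keep only the teachers immediately before and after these upgrades. They form a chain of at most $2m$ teachers, so Theorem 3.4(a) gives

$$m\varepsilon\le\frac{\log(2m)}{2\pi}+1 .$$

This first gives $m=O(\varepsilon^{-2})$, and then $m=O(\varepsilon^{-1}\log(1/\varepsilon))$. Substituting once more proves the upper bound.

For the lower bound, fix $0<\delta<1$ and take $N=\lfloor(1-\delta)\log(1/\varepsilon)/(\pi\varepsilon)\rfloor$ in Theorem 4.2(b). For small $\varepsilon$, each of the $(\frac12-o(1))N$ increases exceeds $\varepsilon$. Let $\delta\to0$. ∎

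### B.3. Proofs of Theorem 5.1 and Corollary 5.2

**Proof of Theorem 5.1.** Assume $\Lambda>0$. Let

$$Q=\sum_{t:\,G_t>G_{t-1}}\big(r_tr_t^\top-r_{t-1}r_{t-1}^\top\big),$$

with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Then $\mathrm{Back}=\operatorname{tr}(P_s^2Q)\le\sum_j(\lambda_j)_+$.

Mark $r_0$. Proceeding through $r_1,\dots,r_k$, mark a residual whenever it is farther than $1/\Lambda$ from the last marked one. The number $m$ of marked residuals is at most $1+\Lambda^2$. Every $r_t$ is within $1/\Lambda$ of their span $E$.

The sum $\sum_{j\le m}(\lambda_j)_+$ equals $\operatorname{tr}(\Pi Q)$ for a projection $\Pi$ of rank at most $m$. This is at most the backsliding of the student $\Pi$. By Theorem 3.4(a),

$$\sum_{j\le m}(\lambda_j)_+\le\frac{\log m}{2\pi}+1 .$$

Let $Q'$ be the compression of $Q$ to $E^\perp$, and let $r_t'$ be the projection of $r_t$ onto $E^\perp$. Cauchy interlacing gives

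$$\sum_{j>m}(\lambda_j)_+\le\|Q'\|_1\le\sum_{t=1}^k\big(\|r_t'\|+\|r_{t-1}'\|\big)\|r_t-r_{t-1}\|\le2 .$$

Adding the two bounds proves the theorem. ∎

**Proof of Corollary 5.2.** Let $r(x)=e^x(K+e^xI)^{-1}u$. On an eigenspace of $K$ with eigenvalue $a>0$, the multiplier $f(x)=e^x/(a+e^x)$ satisfies $f'=f(1-f)$. Thus

$$\int_{\mathbb R}f'(x)^2\,dx=\int_0^1f(1-f)\,df=\tfrac16 .$$

On the kernel of $K$ the multiplier is constant, so $\int\|r'(x)\|^2dx\le1/6$. Cauchy–Schwarz on an interval of length $\log\kappa$ gives $\Lambda^2\le(\log\kappa)/6$. Theorem 5.1 proves the upper bound.

For the lower bound, let $N$ be the largest even integer with $N^{2N}\le\kappa$. Then $\log N=(1+o(1))\log\log\kappa$. Take the task and student of Theorem 4.2(a), and set

$$K=\operatorname{diag}(N^{1-2i})_{i=1}^N,\qquad \beta_t=N^{-2t}\quad(0\le t<N).$$

The $i$th diagonal entry of $P_t$ is $1/(1+N^{2i-1-2t})$. Hence $P_t$ is within $1/N$, in operator norm, of the projection onto the first $t$ coordinates. Each $G_t$ differs from its value in Theorem 4.2 by at most $2/N$, so $\mathrm{Back}$ differs by at most $4$. ∎

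### B.4. Proofs of Theorem 5.3 and Corollary 5.4

**Proof of Theorem 5.3.** All sums run over $1\le t\le k$. Let $W=\sum_t\Delta_tP_s^2R_t$, and define

$$c_t(u)=\langle\Delta_tu,P_s^2R_tu\rangle=\langle\Delta_tu,\Delta_tWu\rangle .$$

Expanding $r_{t-1}=r_t+\Delta_tu$ gives

$$G_t-G_{t-1}=-2c_t(u)-\|P_s\Delta_tu\|^2. \tag{5}$$

Let $\|u\|=1$. Cauchy–Schwarz gives $\sum_t|c_t(u)|\le\Gamma$, and so $\mathrm{Back}\le2\Gamma$.

Since $\|P_sR_0\|_{\rm op}^2=\mu$, we have $\sum_t\|P_s\Delta_tu\|^2\le\mu$ and $0\le G_t\le\mu$. The identity $2\,\mathrm{Back}=\sum_t|G_t-G_{t-1}|+G_k-G_0$ then gives

$$\Big|\mathrm{Back}-\sum_t|c_t(u)|\Big|\le\mu. \tag{6}$$

This proves $\mathrm{Back}\le\Gamma+\mu$.

For the lower bound, choose unit vectors $x,z$ with $\langle z,Wx\rangle=\Gamma$. Let $u=x+\sum_t\epsilon_t\Delta_tz$, with independent uniform signs $\epsilon_t$. The vector $R_tu$ does not depend on $\epsilon_t$ and has mean $R_tx$. Therefore

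$$\mathbb E|c_t(u)|\ge\mathbb E[\epsilon_tc_t(u)]=\langle\Delta_tz,P_s^2R_tx\rangle .$$

Summing gives $\mathbb E\sum_t|c_t(u)|\ge\Gamma$, while $1\le\mathbb E\|u\|^2\le2$. Some nonzero outcome thus satisfies $\sum_t|c_t(u)|\ge\frac\Gamma2\|u\|^2$. Normalize it and apply (6).

If $\Gamma=0$, the upper bound shows that backsliding vanishes. If $\Gamma>0$, some $\Delta_tP_s^2R_t$ is nonzero. Choose $x\in\operatorname{ran}R_t$ and $z\in\operatorname{ran}\Delta_t$ with $\langle z,P_s^2x\rangle<0$. For $u=x+\eta z$ and small $\eta>0$, the right side of (5) is positive. ∎

**Proof of Corollary 5.4.** Theorem 5.3 shows that statements 2 and 3 are equivalent. Since $P_0=0$,

$$P_tP_s^2R_t=\sum_{i\le t}(\Delta_iP_s^2R_i)R_t .$$

Hence $\Gamma=0$ exactly when $P_tP_s^2R_t=0$ for all $t$. This says that $P_s^2$, or equivalently its positive square root $P_s$, commutes with every $P_t$.

Next,

$$\|u-P_sP_tu\|^2-\|u-P_tu\|^2=\|(I-P_s)P_tu\|^2-2\langle R_tu,P_sP_tu\rangle .$$

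If $P_s$ commutes with $P_t$, the inner product vanishes and the student cannot beat that teacher. Otherwise, choose $x\in\operatorname{ran}R_t$ and $z\in\operatorname{ran}P_t$ with $\langle x,P_sz\rangle>0$. The difference is negative for $u=x+\eta z$ and small $\eta>0$. ∎

## C. Examples and Gaussian Realizations

**Example 3.2.** Identify linear functions with their coefficient vectors. The student projects onto the plane orthogonal to $(-1,1,1)$, which contains the target $(3,1,2)$. The teachers' residuals are $(0,1,2)$ and $(0,0,2)$. Their squared norms are $5$ and $4$, and their projections have squared norms $5-9/3=2$ and $4-4/3=8/3$.

**Realizing the lower bounds.** Given $u\in\mathbb R^m$, take $x\sim\mathcal N(0,I_m)$ and $y=\langle u,x\rangle$. Population ridge regression with features $K^{1/2}x$ and penalty $\beta$ maps any target $\langle a,x\rangle$ to $\langle K(K+\beta I)^{-1}a,x\rangle$.

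This realizes the teachers of Corollary 5.2. With $K=P(I-P)^{-1}$ and $\beta=1$, it realizes any model with $\|P\|_{\rm op}<1$. A projection is realized by least squares on the coordinates of $x$ in an orthonormal basis of its range. These cases cover every teacher and student in our lower bounds.

For a fixed construction, let both training sample sizes tend to infinity. The empirical second moments converge almost surely, and the matrices being inverted have invertible limits. All fitted heads therefore converge to their population versions. The finite-sample prediction gaps converge almost surely to $G_0,\dots,G_k$, and their total increase converges to $\mathrm{Back}$.
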